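\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\f}{\varphi}
\newcommand{\ff}{\psi}
\newcommand{\To}{\Rightarrow}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sCL}{\mathsf{CL}}
\newcommand{\Lm}{\mathsf{L}^{-}}
\newcommand{\Li}{\mathsf{L}^{\to}}
\newcommand{\CLm}{\mathbf{CL}^{-}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\two}{\mathbf{2}}

\title{Relevant Reasoners with and without the Auxiliary Modality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

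\begin{abstract}
Sedlár and Vigiani associate with a relevant modal logic $\sL$ an epistemic logic $\sCL$ whose propositional fragment is classical. They prove completeness when $\sL$ is built from a list of seventeen postulates, using an auxiliary modality in the axiomatization. We prove that $\sCL$ is strongly complete for every canonical extension $\sL$ of the basic system by axioms and rules, and that frame completeness of $\sL$ does not suffice. We then ask when the auxiliary modality can be dropped. We give finite Hilbert systems without it for all listed systems that lack permutation, and for all that include $\sR$ and lack negative introspection. For the listed factive systems that lack permutation or include $\sR$ the answer is exact: a finite Hilbert system without the auxiliary modality fails to exist if and only if $\sL$ has permutation and negative introspection but lacks the modal axiom K.
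\end{abstract}

\section{Introduction}

One response to logical omniscience is to let facts obey classical logic while closing beliefs only under a weaker logic. Levesque \cite{Lev84} carried this out with First Degree Entailment as the weaker logic. When the weaker logic has an implication of its own, a problem of axiomatization arises. Its rules, such as monotonicity of belief, must not be applied to classical theorems, and so a proof has to keep track of two kinds of theoremhood. Sedlár did this by means of two-sorted calculi \cite{Sed15} and by means of a meta-rule \cite{Sed16}.

Sedlár and Vigiani \cite{SV22} obtained ordinary Hilbert systems by adding to the belief operator $\Box$ an auxiliary operator $\Box_L$, which marks the theorems of the agent's relevant modal logic $\sL$. Their main theorem says that the resulting system $\sCL$ is sound and complete for a class of relevant frames with classical possible worlds, provided that $\sL$ arises from the basic system $\mathsf{BM.C}$ by a selection from seventeen postulates. The proof depends on a model construction that is verified for each postulate in turn, and weakening is left out partly for this reason.

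The framework has since been extended to quantifiers \cite{Fer23}, implicit belief \cite{SV23}, neighbourhood semantics \cite{SV24} and topic-sensitive belief \cite{Vig25}, each time with a completeness theorem. These works enrich the language or change the semantics. Two questions about the original theorem have, to our knowledge, not been answered. What general property of $\sL$ makes $\sCL$ complete? And is $\Box_L$, which has no epistemic meaning, needed for a finite Hilbert system?

We prove four results. (i) If $\sL$ is any canonical extension of $\mathsf{BM.C}$, then $\sCL$ is strongly complete (Theorem \ref{thm:main}). The new axioms and rules may involve $\Box_L$, and weakening is covered. (ii) Canonicity cannot be replaced by completeness: there is a frame complete $\sL$ such that $\sCL$ is consistent and has no frames (Theorem \ref{thm:incomplete}). (iii) For many of the systems of \cite{SV22}, completeness holds for an explicit finite Hilbert system without $\Box_L$ and without truth constants (Theorem \ref{thm:finite}). This covers all selections that lack permutation, hence all those based on $\mathsf{BM}$, $\mathsf{DW}$, $\mathsf{TW}$, $\mathsf{T}$ or $\mathsf{E}$, and all those based on $\sR$ or $\mathsf{RM}$ that lack negative introspection. (iv) Over $\sR$ or $\mathsf{RM}$, with factivity and negative introspection but without the modal axiom K, no finite Hilbert system without $\Box_L$ exists, whatever schematic rules it uses (Theorem \ref{thm:nonfinite}). Theorems \ref{thm:finite} and \ref{thm:nonfinite} together settle the second question for all factive selections over these seven bases (Corollary \ref{cor:dichotomy}).

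Sections \ref{sec:relevant} and \ref{sec:worlds} recall the framework and put it in algebraic form. Section \ref{sec:with} proves (i) and (ii), Section \ref{sec:without} proves (iii) and Section \ref{sec:non} proves (iv). Two constructions of matrices are verified in the appendix.

\section{Relevant modal logics and their matrices}\label{sec:relevant}

We follow Fuhrmann \cite{Fuh90}, in the bimodal version of \cite{SV22}. The language $\mathcal{L}$ has denumerably many variables and the operators $\land,\lor,\to,\neg,\Box,\Box_L$. A \emph{Hilbert system} consists of axioms, Uniform substitution (US), and rules $\f_1,\dots,\f_n/\ff$, each of which may be applied in all its substitution instances. It is \emph{finite} if it has finitely many axioms and rules. Every theorem has a proof from substitution instances of axioms that does not use (US).

\begin{definition}
With $\blacksquare$ ranging over $\Box$ and $\Box_L$, the system $\mathsf{BM.C}$ has the axioms
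\begin{gather*}
p\to p,\quad (p\land q)\to p,\quad (p\land q)\to q,\quad p\to(p\lor q),\quad q\to(p\lor q),\\
((p\to q)\land(p\to r))\to(p\to(q\land r)),\quad ((p\to r)\land(q\to r))\to((p\lor q)\to r),\\
(p\land(q\lor r))\to((p\land q)\lor(p\land r)),\quad (\blacksquare p\land\blacksquare q)\to\blacksquare(p\land q),\\
\neg(p\land q)\to(\neg p\lor\neg q),\quad (\neg p\land\neg q)\to\neg(p\lor q)
\end{gather*}
and the rules
\begin{gather*}
\text{(MP) } p,\ p\to q\,/\,q,\qquad \text{(Adj) } p,\ q\,/\,p\land q,\qquad \text{(Con) } p\to q\,/\,\neg q\to\neg p,\\
\text{(Aff) } p'\to p,\ q\to q'\,/\,(p\to q)\to(p'\to q'),\qquad \text{(Mon) } p\to q\,/\,\blacksquare p\to\blacksquare q.
\end{gather*}
A \emph{relevant system} $\sL$ is an extension of $\mathsf{BM.C}$ by any set of axioms and rules.
\end{definition}

\begin{definition}\label{def:matrix}
A \emph{matrix} is a pair $(A,D)$. Here $A$ is a distributive lattice, not necessarily bounded, with operations $\neg,\to,\Box,\Box_L$ such that $\neg$ satisfies both De Morgan laws, the boxes preserve binary meets, and
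\[
a\to(b\land c)=(a\to b)\land(a\to c),\qquad (a\lor b)\to c=(a\to c)\land(b\to c).
\]
The set $D$ is a filter such that $a\to b\in D$ iff $a\leq b$. An \emph{$\sL$-matrix} is a matrix in which, under each valuation, the axioms of $\sL$ take values in $D$ and the rules of $\sL$ preserve membership in $D$.
\end{definition}

Every matrix is a $\mathsf{BM.C}$-matrix. Suppose that a set $T$ of formulas contains the axioms of $\sL$ and is closed under its rules and (US). Ordering formulas by $\f\to\ff\in T$ and passing to equivalence classes yields the \emph{Lindenbaum matrix} of $T$. It is an $\sL$-matrix in which $[\f]\in D$ iff $\f\in T$.

\begin{definition}
A \emph{frame} is $F=(S,\leq,R,*,Q,Q_L)$, where $(S,\leq)$ is a poset, $*$ is an antitone map on $S$, and $R\subseteq S^3$ and $Q,Q_L\subseteq S^2$ are closed upwards in the last argument and downwards in the others. On upsets, $\land$ and $\lor$ are intersection and union, and
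\begin{gather*}
\neg X=\{s\mid s^*\notin X\},\qquad X\to Y=\{s\mid \forall t,u\,(Rstu\And t\in X\To u\in Y)\},\\
\Box X=\{s\mid Q(s)\subseteq X\},\qquad \Box_L X=\{s\mid Q_L(s)\subseteq X\}.
\end{gather*}
An \emph{$L$-frame} is a pair $(F,L)$, where $L$ is an upset such that $s\leq t$ iff $Rxst$ for some $x\in L$. A formula is \emph{valid} in it if it holds throughout $L$ under all valuations.
\end{definition}

A frame is \emph{bounded} \cite{Sek03,SV22} if it has a least state $0$ and a greatest state $1\neq0$ such that $0^*=1$, $1^*=0$, $R010$, $Q00$, $Q_L00$, $Q(1)=Q_L(1)=\{1\}$, and $R1st$ implies $s=0$ or $t=1$.\footnote{In \cite{SV22} only $Q(1),Q_L(1)\subseteq\{1\}$ is required. All arguments below work for either definition.} Its \emph{propositions} are the upsets that contain $1$ and omit $0$, and valuations on bounded frames take propositions as values. The propositions of a bounded $L$-frame form a matrix, with $X\in D$ iff $L\subseteq X$.

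Conversely, the \emph{frame of a matrix} $(A,D)$ consists of the prime filters of $A$, including $0=\emptyset$ and $1=A$, ordered by inclusion. One puts $Rstu$ iff $a\to b\in s$ and $a\in t$ always imply $b\in u$; $s^*=\{a\mid\neg a\notin s\}$; $Qst$ iff $\Box a\in s$ always implies $a\in t$, and likewise for $Q_L$; and $s\in L$ iff $D\subseteq s$. We use the standard representation theorem: this is a bounded $L$-frame, and $a\mapsto\{s\mid a\in s\}$ is a homomorphism from $A$ to its algebra of propositions \cite{Fuh90,Res00,Sek03}.

\begin{definition}
A class $\mathcal{K}$ of bounded $L$-frames is \emph{adequate} for $\sL$ if the matrix of every member of $\mathcal{K}$ is an $\sL$-matrix and the frame of every $\sL$-matrix belongs to $\mathcal{K}$. The system $\sL$ is \emph{canonical} if some class is adequate for it.
\end{definition}

\begin{figure}[t]
\centering\small
\begin{tabular}{lll}
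& \textbf{Postulate} & \textbf{Frame condition}\\ \hline
(DN) & $p\to\neg\neg p$ and $\neg\neg p\to p$ & $s^{**}=s$\\
(Cp) & $(p\to q)\to(\neg q\to\neg p)$ & $Rstu\To Rsu^*t^*$\\
(WB) & $((p\to q)\land(q\to r))\to(p\to r)$ & $Rstu\To Rs(st)u$\\
(X) & $p\lor\neg p$ & $s\in L\To s^*\leq s$\\
(Rd) & $(p\to q)\to(\neg p\lor q)$ & $Rss^*s$\\
(B) & $(p\to q)\to((r\to p)\to(r\to q))$ & $Rstuv\To Rs(tu)v$\\
(CB) & $(p\to q)\to((q\to r)\to(p\to r))$ & $Rstuv\To Rt(su)v$\\
(W) & $(p\to(p\to q))\to(p\to q)$ & $Rstu\To Rsttu$\\
(ER) & $p\,/\,(p\to q)\to q$ & $\exists x\in L\ Rsxs$\\
(C) & $(p\to(q\to r))\to(q\to(p\to r))$ & $Rstuv\To Rsutv$\\
(M) & $p\to(p\to p)$ & $Rstu\To(s\leq u\text{ or }t\leq u)$\\
(Nec) & $p\,/\,\Box p$ & $Q(L)\subseteq L$\\
($\Box$K) & $\Box(p\to q)\to(\Box p\to\Box q)$ & $Rstx\And Qxu\To\exists y\in Q(s)\,\exists z\in Q(t)\,Ryzu$\\
($\Box$T) & $\Box p\to p$ & $Qss$\\
($\Box$D) & $\Box p\to\neg\Box\neg p$ & $\exists x\,(Qsx^*\And Qs^*x)$\\
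($\Box$4) & $\Box p\to\Box\Box p$ & $Qst\And Qtu\To Qsu$\\
($\Box$5) & $\neg\Box p\to\Box\neg\Box p$ & $Qs^*u\And Qst\To Qt^*u$\\ \hline
(Wk) & $p\to(q\to p)$ & $Rstu\To(t=0\text{ or }s\leq u)$\\
(M3) & $p\lor(p\to q)$ & $s\in L\And Rstu\To(u=1\text{ or }t\leq s)$\\ \hline
\end{tabular}
\caption{Postulates and frame conditions. $Rstuv$ abbreviates $\exists x(Rstx\And Rxuv)$ and $Rs(tu)v$ abbreviates $\exists x(Rtux\And Rsxv)$.}\label{fig}
\end{figure}

A \emph{standard system} adds to $\mathsf{BM.C}$ a selection from the first seventeen rows of Figure \ref{fig}. These are the systems of \cite{SV22}.\footnote{There (Rd) and ($\Box$D) are written $(p\to\neg p)\to\neg p$ and $\Box\neg p\to\neg\Box p$. Our versions are equivalent to these given (DN), and they match the frame conditions also without (DN).} We say that a standard system \emph{has} or \emph{lacks} a postulate according to whether it is selected, and that it \emph{includes $\sR$} if it has the first ten. The postulates (C), ($\Box$T) and ($\Box$5) are permutation, factivity and negative introspection. The last two rows, weakening and the characteristic axiom of $\mathsf{RM3}$, are our versions of the two cases set aside in \cite{SV22}.

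\begin{proposition}\label{prop:adequate}
Let $\sL$ add any selection from Figure \ref{fig} to $\mathsf{BM.C}$. The bounded $L$-frames that satisfy the corresponding conditions form an adequate class for $\sL$.
\end{proposition}
\begin{proof}
For the first seventeen rows these are the usual soundness and canonicity arguments \cite{Fuh90,RPMB82}, used for bounded frames in \cite{SV22}. They appeal only to the postulate in question, and so apply to every matrix validating it.

The conditions for (Wk) and (M3) validate these axioms because propositions omit $0$ and contain $1$. Now let $Rstu$ in the frame of a matrix. Under (Wk), if $b\in t$ and $a\in s$, then $b\to a\in s$ and so $a\in u$. Under (M3), if $D\subseteq s$, $b\notin u$ and $a\in t$, then $a\to b\notin s$, and so $a\in s$ since $s$ is prime.
\end{proof}

\section{Possible worlds and classical filters}\label{sec:worlds}

The next two definitions come from \cite{SV22}. We apply them to arbitrary relevant systems and add consequence from premises.

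\begin{definition}
A state $w$ of a bounded frame $F$ is a \emph{possible world} if $w^*=w$, $Rwww$, and $Rwst$ implies both ($s=0$ or $w\leq t$) and ($t=1$ or $s\leq w$). A \emph{$W$-frame} is a pair $(F,W)$, where $W$ is a set of possible worlds and $(F,Q_L(W))$ is an $L$-frame. It is \emph{over} $\mathcal{K}$ if $(F,Q_L(W))\in\mathcal{K}$. Validity in a $W$-frame is truth throughout $W$ under all valuations. We write $\Gamma\models_{\mathcal{K}}\f$ if, in all models on $W$-frames over $\mathcal{K}$, each $w\in W$ that satisfies $\Gamma$ satisfies $\f$.
\end{definition}

\begin{definition}
The system $\sCL$ consists of classical propositional logic $\mathsf{CPC}$ with (MP), the axiom $\Box_L\f$ for each axiom $\f$ of $\sL$, the rule $\Box_L\f_1,\dots,\Box_L\f_n/\Box_L\ff$ for each rule $\f_1,\dots,\f_n/\ff$ of $\sL$, and the Bridge Rule
\[
\text{(BR)}\quad \Box_L(p\to q)\,/\,p\to q.
\]
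We write $\Gamma\vdash_{\sCL}\f$ if $\f$ follows by (MP) from $\Gamma$ and the theorems of $\sCL$.
\end{definition}

By induction on proofs, $\vdash_{\sL}\f$ implies $\vdash_{\sCL}\Box_L\f$. Hence every implication provable in $\sL$ is provable in $\sCL$.

Let $\two$ be the two-element Boolean algebra. A subset $w$ of a matrix is a \emph{classical filter} if its characteristic function is a homomorphism to $\two$ with respect to $\land,\lor,\neg,\to$.

\begin{lemma}\label{lem:worlds}
The propositions containing a given possible world form a classical filter. A classical filter of a matrix is a possible world in the frame of that matrix.
\end{lemma}
\begin{proof}
The first claim is \cite[Proposition 4.7]{SV22}. If $w$ is a classical filter, then clearly $w$ is prime, $w^*=w$ and $Rwww$. Let $Rwst$. If $b\in s$ and $a\in w$, then $b\to a\in w$, so $a\in t$. If $c\notin t$ and $a\in s$, then $a\to c\notin w$, so $a\in w$.
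\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
Let $W$ be a set of classical filters of an $\sL$-matrix $(A,D)$ such that $a\in D$ iff $\Box_La\in w$ for all $w\in W$. Then all values of theorems of $\sCL$ lie in every $w\in W$.
\end{lemma}
\begin{proof}
Induction on proofs. The classical part is immediate, and the hypothesis reduces the boxed axioms and rules to those of $\sL$. For (BR), if $a\to b\in D$, then $a\leq b$, and so $a\to b$ lies in every classical filter.
\end{proof}

\section{Axiomatization with the auxiliary modality}\label{sec:with}

The canonical model of \cite{SV22} consists of prime $\sL$-theories. One must therefore show first that $\vdash_{\sCL}\Box_L\f$ implies $\vdash_{\sL}\f$, and this step ties the proof to a list of postulates. We keep the rest of that argument, but build the model from the formulas $\f$ such that $\vdash_{\sCL}\Box_L\f$. The step is then not needed.

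\begin{theorem}\label{thm:main}
Let $\sL$ be a canonical relevant system and let $\mathcal{K}$ be any class adequate for $\sL$. Then $\Gamma\vdash_{\sCL}\f$ iff $\Gamma\models_{\mathcal{K}}\f$, for all $\Gamma$ and $\f$.
\end{theorem}
\begin{proof}
Let $(F,W)$ be over $\mathcal{K}$. The matrix of $(F,Q_L(W))$ is an $\sL$-matrix, and $Q_L(W)\subseteq X$ iff $W\subseteq\Box_LX$. Soundness follows by Lemmas \ref{lem:worlds} and \ref{lem:sound}.

Now assume $\Gamma\nvdash_{\sCL}\f$. In particular, $\sCL$ is consistent. The set $T=\{\ff\mid{}\vdash_{\sCL}\Box_L\ff\}$ contains the axioms of $\sL$ and is closed under its rules and (US). Its Lindenbaum matrix $(A,D)$ is therefore an $\sL$-matrix, and the frame $(F,L)$ of this matrix belongs to $\mathcal{K}$. By (BR), every implication in $T$ is a theorem of $\sCL$. So each maximal $\vdash_{\sCL}$-consistent set is a union of equivalence classes and determines a classical filter of $A$. Let $W$ be the set of these filters. They are possible worlds by Lemma \ref{lem:worlds}.

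We claim that $Q_L(W)=L$. If $w\in W$ and $Q_Lws$, then $D\subseteq s$, because $w$ contains $[\Box_L\ff]$ for all $\ff\in T$. Conversely, let $D\subseteq s$ and suppose that $\{\neg\Box_L\ff\mid[\ff]\notin s\}$ is inconsistent. As $\sCL$ is consistent, there are $n\geq1$ and $[\ff_1],\dots,[\ff_n]\notin s$ with $\vdash_{\sCL}\bigvee_i\Box_L\ff_i$. The implication $\bigvee_i\Box_L\ff_i\to\Box_L\bigvee_i\ff_i$ is provable in $\sL$, hence in $\sCL$. Thus $\bigvee_i\ff_i\in T$ and $[\bigvee_i\ff_i]\in s$, although $s$ is prime. So the set is consistent, and a maximal consistent extension of it gives $w\in W$ with $Q_Lws$.

Hence $(F,W)$ is a $W$-frame over $\mathcal{K}$. Under $V(p)=\{s\mid[p]\in s\}$ we have $s\models\ff$ iff $[\ff]\in s$, by the representation theorem. A maximal consistent extension of $\Gamma\cup\{\neg\f\}$ now shows that $\Gamma\not\models_{\mathcal{K}}\f$.
\end{proof}

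By Proposition \ref{prop:adequate}, the theorem applies to every selection from Figure \ref{fig}. The main theorem of \cite{SV22} is the case where $\sL$ is standard and $\Gamma=\emptyset$. The reading of $\Box_L$ as provability in $\sL$ also extends, and it does not need canonicity.

\begin{proposition}\label{prop:conservative}
Suppose that the postulates which $\sL$ adds to $\mathsf{BM.C}$ do not contain $\Box_L$, and that $\sCL$ is consistent. Then $\vdash_{\sCL}\Box_L\f$ iff $\vdash_{\sL}\f$.
\end{proposition}
\begin{proof}
Let $(A,D)$ be the Lindenbaum matrix of the theorems of $\sL$. A maximal $\vdash_{\sCL}$-consistent set determines a classical filter $w$ of $A$. Choose $d\leq c$ with $c\in w$ and $d\notin w$. In the product $(A\times A,D\times D)$, redefine $\Box_L(a,b)$ as $(\Box_La,c)$ if $a,b\in D$, and as $(\Box_La,d)$ otherwise. This operation preserves meets, so we still have an $\sL$-matrix, and the first projection is still a homomorphism. Lemma \ref{lem:sound} applies with $W=\{A\times w\}$. So if $\vdash_{\sCL}\Box_L\f$, then the value of $\f$ under $p\mapsto([p],[p])$ lies in $D\times D$, whence $[\f]\in D$. The converse was noted above.
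\end{proof}

For all selections from Figure \ref{fig}, consistency of $\sCL$ follows from Lemma \ref{lem:sound}, applied to $\two$ with both boxes read as the identity.

Next we show that completeness of $\sL$ alone does not give completeness of $\sCL$. The example adapts the known fact that Solovay's quasi-normal provability logic has no Kripke frames; see \cite{CZ97}.

\begin{theorem}\label{thm:incomplete}
There is a relevant system $\sL$, sound and complete for a single $L$-frame, such that $\sCL$ is consistent but no $W$-frame validates all theorems of $\sCL$.
\end{theorem}
\begin{proof}
Let $S=L=\mathbb{N}$, with equality as the partial order. Put $s^*=s$, $Rstu$ iff $t=u=s-1$, $Qst$ iff $t$ is a smaller number than $s$, and $Q_L=S^2$. This is an $L$-frame. Let $\sL$ add all formulas valid in it to $\mathsf{BM.C}$ as axioms.

Here $X\to Y=\{0\}\cup\{n+1\mid n\notin X\text{ or }n\in Y\}$, and $\Box X$ and $\Box_LX$ are finite unless $X=\mathbb{N}$. So the finite and cofinite sets form an $\sL$-matrix with $D=\{\mathbb{N}\}$. The cofinite sets form a classical filter, which contains $\Box_LX$ iff $X\in D$. By Lemma \ref{lem:sound}, $\sCL$ is consistent.

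The implications
\[
\Box p\to((p\to p)\to p),\qquad (p\to p)\to\Box(\neg p\lor p),\qquad \Box(\neg\Box p\lor p)\to\Box p
\]
are valid in the frame, the last being Löb's axiom. They are therefore theorems of $\sCL$. Suppose that they are valid in a $W$-frame. Its set $W$ is non-empty, so choose $w\in W$ and let $V(p)=\{s\mid s\not\leq w\}$. This is a proposition, since $w=w^*$ excludes $w=1$. As $w\not\models p$, the first formula gives $w\not\models\Box p$. If $t\models\neg p$, then $t^*\leq w$, so $t^*\not\models\Box p$ and $t\models\neg\Box p$. The second formula gives $w\models\Box(\neg p\lor p)$, and hence $w\models\Box(\neg\Box p\lor p)$. The third now gives $w\models\Box p$, a contradiction.
\end{proof}

\section{Axiomatization without the auxiliary modality}\label{sec:without}

From now on $\sL$ is standard. Formulas are taken from the language $\mathcal{L}^-$ without $\Box_L$, and matrices have no operation $\Box_L$. Let $\Lm$ be $\sL$ without the axiom and the rule for $\Box_L$, and write $\f\leq\ff$ for $\vdash_{\Lm}\f\to\ff$. The \emph{$\sCL$-frames} are the $W$-frames over the class of Proposition \ref{prop:adequate}. The logic we want to axiomatize is the set $\CLm$ of $\mathcal{L}^-$-formulas valid in all $\sCL$-frames. By Theorem \ref{thm:main}, it is the $\Box_L$-free fragment of $\sCL$.

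\begin{lemma}\label{lem:fragment}
The following are equivalent:
\begin{enumerate}[label=(\roman*),nosep]
\item $\f\in\CLm$;
\item in every $\Lm$-matrix, every value of $\f$ lies in every classical filter;
\item $\f$ follows by (MP) from instances of tautologies and implications provable in $\Lm$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i)$\To$(ii), let $w$ be a classical filter of $(A,D)$ and choose $d\leq c$ with $c\in w$ and $d\notin w$. Put $\Box_La=c$ if $a\in D$ and $\Box_La=d$ otherwise, and apply Lemma \ref{lem:sound} with $W=\{w\}$. If (iii) fails, some maximal classically consistent set contains all implications provable in $\Lm$ and omits $\f$. It determines a classical filter of the Lindenbaum matrix of $\Lm$, so (ii) fails. Finally, (iii) implies $\vdash_{\sCL}\f$, which gives (i).
\end{proof}

We give two calculi. In the first, the formula
\[
\f\rhd\ff\ :=\ \Box(\f\to\f)\to\Box(\f\to\ff)
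\]
takes over the role of $\Box_L(\f\to\ff)$. It represents only implications, so we need a finite system $\Li$ in which all axioms, premises and conclusions are implications.

If $\sL$ has (ER) or (C), we use the necessity $\f^\dagger:=(\f\to\f)\to\f$ of Anderson and Belnap \cite{AB75}. Since (C) yields (ER), we have $\vdash_{\Lm}\f$ iff $\vdash_{\Lm}\f^\dagger$. Obtain $\Li$ by applying $\dagger$ to all axioms of $\Lm$ and to the premises and conclusions of all its rules, and by adding the rule $(p\to q)^\dagger/p\to q$. Its theorems are exactly the implications provable in $\Lm$.

If $\sL$ lacks both (ER) and (C), let $\Li$ have all axioms of $\Lm$ except (X), the rules (Aff), (Con), (Mon), and the rules
\[
\frac{p\to q\quad q\to r}{p\to r}\qquad\frac{p\to q\quad p\to r}{p\to(q\land r)}\qquad\frac{p\to r\quad q\to r}{(p\lor q)\to r}.
\]
If $\sL$ has (W), add also the axiom
\begin{equation}\label{eq:pmp}
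(p\land(p\to q))\to q.
\end{equation}
This is a theorem of every relevant system with (W): its antecedent $\pi$ satisfies $\pi\leq p\to q\leq\pi\to q$.

In both cases the axioms of $\Li$ are theorems of $\Lm$, and its rules preserve provability in $\Lm$. In both cases, ordering formulas by $\vdash_{\Li}\f\to\ff$ yields a Lindenbaum algebra which satisfies the identities of Definition \ref{def:matrix}.

\begin{definition}
The system $\mathsf{C_1L}$ consists of $\mathsf{CPC}$ with (MP), the axioms and rules of $\Li$ with the main connective of each axiom, premise and conclusion replaced by $\rhd$, and the rule $p\rhd q\,/\,p\to q$.
\end{definition}

Soundness rests on two constructions. The first adds a coordinate in which implication records the order, in the spirit of Meyer's metavaluations \cite{Mey76}. The second is an algebraic variant of the addition of a world in \cite[Proposition 4.9]{SV22}.

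\begin{proposition}\label{prop:first}
Let $\sL$ lack (C) and let $A$ be the Lindenbaum algebra of $\Li$. There is an $\Lm$-matrix $(A',D')$ with a homomorphism from $A'$ onto $A$ and with a classical filter $w$ such that $\Box(u\to v)\in w$ iff $u\leq v$.
\end{proposition}

\begin{proposition}\label{prop:second}
Let $\sL$ lack ($\Box$5) and let $G$ be a filter of an $\Lm$-matrix $(A,D)$. Assume that $G$ is closed under modus ponens if $\sL$ has ($\Box$K), that $G$ is closed under $\Box$ if $\sL$ has ($\Box$4), and that $D\subseteq G$ if $\sL$ has (Nec). On $A\times\two$ define the propositional operations coordinatewise, and put $\Box(a,i)=(\Box a,i)$ if $a\in G$ and $\Box(a,i)=(\Box a,0)$ otherwise. With $D\times\{1\}$ designated, this is an $\Lm$-matrix, and $A\times\{1\}$ is a classical filter of it.
\end{proposition}

Both are proved in the appendix.

\begin{lemma}\label{lem:C1}
Suppose that $\sL$ lacks (C), or else that $\sL$ lacks ($\Box$5) and has (Nec) if it has ($\Box$4). Then the set of theorems of $\mathsf{C_1L}$ is $\CLm$.
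\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:capture}
\vdash_{\Li}\f\to\ff\iff{}\vdash_{\Lm}\f\to\ff\iff\f\rhd\ff\in\CLm.
\end{equation}
The first statement implies the second. The second implies the third by (Aff), (Mon) and Lemma \ref{lem:fragment}. Assume the third. We have a matrix with the properties listed in Proposition \ref{prop:first}: if $\sL$ has (C), it is obtained from the Lindenbaum matrix of $\Lm$ by Proposition \ref{prop:second} with $G=D$. Send each variable $p$ to a preimage of $[p]$, and let $u,v$ be the values of $\f,\ff$. Since $\Box(u\to u)\in w$, Lemma \ref{lem:fragment} gives $\Box(u\to v)\in w$. So $u\leq v$, and the homomorphism yields $[\f]\leq[\ff]$ in $A$. This proves \eqref{eq:capture}.

By \eqref{eq:capture} and Lemma \ref{lem:fragment}, $\CLm$ contains the axioms of $\mathsf{C_1L}$ and is closed under its rules. Conversely, each implication $\f\to\ff$ provable in $\Lm$ has a proof in $\Li$. This translates into a proof of $\f\rhd\ff$ in $\mathsf{C_1L}$, from which $\f\to\ff$ follows. Now apply Lemma \ref{lem:fragment}(iii).
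\end{proof}

For the second calculus, let $\sL$ include $\sR$. Then (Aff), (Con) and (ER) are derivable by (MP) from the axioms, and (Nec) can be replaced by the axiom $\Box(p\to p)$. So we may assume that the only rules of $\Lm$ are (MP), (Adj) and (Mon). Every theorem $\f$ of $\Lm$ lies in $\CLm$, because $\f^\dagger$ does. Fusion $\f\circ\ff:=\neg(\f\to\neg\ff)$ is commutative and monotone, and $\f\circ\ff\leq\chi$ iff $\f\leq\ff\to\chi$.

As in \cite{AB75}, we let identities stand in for a truth constant. Put
\begin{gather*}
\f_\chi:=\f\land(\chi\to\chi),\qquad \iota:=(p\to p)\land(q\to q)\land(r\to r),\\
N(\f,\chi,\ff):=\Box(\f_\chi\to\ff)\to\Box\ff.
\end{gather*}
Thus $N(\f,\chi,\ff)$ says that the agent can discharge the antecedent $\f_\chi$.

\begin{definition}
The system $\mathsf{C_2L}$ consists of $\mathsf{CPC}$ with (MP); the axioms $\f$ and $N(\f,y,z)$ for each axiom $\f$ of $\Lm$, where $y,z$ are new variables; the axioms
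\begin{align*}
&\Box(q_r\to z)\to\Box((p\to q)_r\to(p_r\to z)),\tag{E1}\\
&\Box((p\land q)_r\to z)\to\Box(p_\iota\to(q_\iota\to z)),\tag{E2}\\
&\Box p\to\Box((p\to q)_r\to q);\tag{E3}
\end{align*}
and the rule
\[
\frac{\Box p\to\Box q\qquad p\rhd q\qquad\Box(p\lor(p\to q))\to\Box(q\lor(p\to q))}{N(\Box p\to\Box q,y,z)}.\tag{Lift}
\]
\end{definition}

\begin{lemma}\label{lem:C2}
If $\sL$ includes $\sR$ and $\CLm$ is closed under (Lift), then the set of theorems of $\mathsf{C_2L}$ is $\CLm$.
\end{lemma}
\begin{proof}
For soundness it suffices to see that the new axioms are theorems of $\Lm$. For $N(\f,y,z)$ use (ER) and (Mon). The axioms (E1)--(E3) follow by residuation and (Mon) from
\[
(p\to q)_r\circ p_r\leq q_r,\qquad p_\iota\circ q_\iota\leq(p\land q)_r,\qquad p\circ(p\to q)_r\leq q.
\]
These hold because $\f\circ(\f\to\ff)\leq\ff$, $(r\to r)\circ(r\to r)\leq r\to r$ and $\iota\to\iota\leq\iota$.

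For completeness, let $I$ be the set of all $\f$ such that $\mathsf{C_2L}$ proves $\f$ and proves $N(\f,\chi,\ff)$ for all $\chi,\ff$. It contains all instances of axioms of $\Lm$. If $\alpha$ and $\alpha\to\beta$ are in $I$, then $\mathsf{C_2L}$ proves that each formula in the sequence
\[
\Box(\beta_\chi\to\ff),\quad\Box((\alpha\to\beta)_\chi\to(\alpha_\chi\to\ff)),\quad\Box(\alpha_\chi\to\ff),\quad\Box\ff
\]
implies the next, the first step being (E1). So $I$ is closed under (MP). The same argument with (E2) gives closure under (Adj).

If $\alpha\to\beta\in I$, then (E3) and $N(\alpha\to\beta,r,\beta)$ yield $\Box\alpha\to\Box\beta$. By what has been shown, $I$ then also contains $(\alpha\to\alpha)\to(\alpha\to\beta)$ and $(\alpha\lor(\alpha\to\beta))\to(\beta\lor(\alpha\to\beta))$. Applying the previous observation to these, we see that all three premises of (Lift) are provable for $\alpha,\beta$. Hence $\Box\alpha\to\Box\beta\in I$. So $I$ contains all theorems of $\Lm$, and Lemma \ref{lem:fragment}(iii) applies.
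\end{proof}

\begin{lemma}\label{lem:lift}
Let $\sL$ include $\sR$. Then $\CLm$ is closed under (Lift) in each of these cases:
\begin{enumerate}[label=(\roman*),nosep]
\item $\sL$ has ($\Box$4) and lacks both (Nec) and ($\Box$5);
\item $\sL$ has ($\Box$K), (Nec) and ($\Box$4);
\item $\sL$ has ($\Box$K), ($\Box$T) and ($\Box$5).
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the premises, with $\alpha,\beta$ for $p,q$, lie in $\CLm$. Put $\delta=\Box\alpha\to\Box\beta$. We show that $N(\delta,\chi,\ff)\in\CLm$.

(i) Let $\alpha'=\alpha\lor(\alpha\to\beta)$ and $\beta'=\beta\lor(\alpha\to\beta)$. In the Lindenbaum matrix of $\Lm$, let $G$ be the filter generated by $[\alpha'\land\Box\alpha']$. It is closed under $\Box$ by ($\Box$4), and under modus ponens by \eqref{eq:pmp}. Evaluate each $p$ as $([p],1)$ in the matrix of Proposition \ref{prop:second}. Since $\alpha'$ is an instance of a tautology and $[\alpha']\in G$, the value of $\Box\alpha'$ lies in $A\times\{1\}$. By the third premise so does the value of $\Box\beta'$, whence $\alpha'\land\Box\alpha'\leq\beta'$. Using $\alpha\leq\alpha'$, distribution and \eqref{eq:pmp}, we get $\alpha\land\Box\alpha\leq\alpha\land\beta'\leq\beta$. Therefore $\Box\alpha\leq\Box(\alpha\land\Box\alpha)\leq\Box\beta$. So $\delta$ is a theorem of $\Lm$, and then so is $N(\delta,\chi,\ff)$.

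(ii) By (Nec) and the second premise, $\Box(\alpha\to\beta)\in\CLm$. Moreover $\Box(\alpha\to\beta)\leq\Box\Box(\alpha\to\beta)\leq\Box\delta$. Together with $\Box(\chi\to\chi)$ this gives $\Box(\delta_\chi)\in\CLm$. The conclusion follows classically from an instance of ($\Box$K).

(iii) Call $\f$ \emph{open} if $\f\leq\Box\f$. By ($\Box$T), an open $\f$ is equivalent to $\Box\f$, so $\neg\f$ is open by ($\Box$5). Hence each $\Box\f$, being equivalent to $\neg\neg\Box\f$, is open. From $\f\leq\f'\to(\f\circ\f')$, (Mon) and ($\Box$K) we get $\Box\f\circ\Box\f'\leq\Box(\f\circ\f')$. So the open formulas are closed under $\circ$, and hence under $\to$. In particular $\neg\delta\to\Box\ff$ is open, and
\[
\neg\delta\to\Box\ff\ \leq\ \Box(\neg\delta\to\Box\ff)\ \leq\ \Box(\neg\delta\to\ff).
\]
The formula on the left follows classically from the first premise $\delta$. So $\Box(\neg\delta\to\ff)\in\CLm$. By (X) and distribution, $\delta_\chi\lor\neg\delta$ is a theorem of $\Lm$, so (ER) gives $(\delta_\chi\to\ff)\land(\neg\delta\to\ff)\leq\ff$. Thus $\Box(\delta_\chi\to\ff)\land\Box(\neg\delta\to\ff)\leq\Box\ff$, and the conclusion follows classically.
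\end{proof}

\begin{theorem}\label{thm:finite}
Let $\sL$ be a standard system. In each of the following cases, $\CLm$ is the set of theorems of one of the finite Hilbert systems $\mathsf{C_1L}$ and $\mathsf{C_2L}$ in the language $\mathcal{L}^-$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\sL$ lacks (C);
\item $\sL$ lacks ($\Box$5), and has (Nec) if it has ($\Box$4);
\item $\sL$ includes $\sR$ and lacks ($\Box$5);
\item $\sL$ includes $\sR$, has ($\Box$K), and has either ($\Box$T) or both (Nec) and ($\Box$4).
\end{enumerate}
\end{theorem}
\begin{proof}
Cases (a) and (b) are Lemma \ref{lem:C1}. A system that falls under (c) but not (b) satisfies Lemma \ref{lem:lift}(i). A system that falls under (d) but not (c) satisfies Lemma \ref{lem:lift}(ii) or (iii). Lemma \ref{lem:C2} applies to all of these.
\end{proof}

\section{Non-axiomatizability}\label{sec:non}

Throughout this section, $\sL$ is a standard system that includes $\sR$, has ($\Box$T) and ($\Box$5), and lacks ($\Box$K). We show that no finite Hilbert system in $\mathcal{L}^-$ axiomatizes $\CLm$. The rules of such a system need only be admissible, and we have no description of the admissible rules. We therefore transform proofs. A rule of bounded height inspects only states within a bounded distance of a possible world. We construct a formula $\nu$ which holds at those of these states that matter for a given proof, and we change the meaning of disjunction where $\nu$ fails. All lines of the proof remain valid under this change, whereas a sufficiently deep theorem does not.

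Let $\Diamond\f:=\neg\Box\neg\f$. Given a formula $\theta$, define
\[
\nu_0:=r\to(q\to q),\qquad\nu_{k+1}:=\nu_k\lor\Diamond\nu_k\lor(\nu_k\circ\theta).
\]
The tautology $\nu_0$ holds at all possible worlds.

\begin{lemma}\label{lem:spread}
Let $s\models\nu_k$ in a model on a $\sCL$-frame.
\begin{enumerate}[label=(\roman*),nosep]
\item If $Qst$, then $t\models\nu_{k+1}$.
\item If $s^*\models\theta$, then $s^*\models\nu_{k+1}$.
\item If $Rstu$, $t\models\theta$ and $u^*\models\theta$, then $t$ and $u$ satisfy $\nu_{k+2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The conditions for ($\Box$T) and ($\Box$5) give $Qt^*s^*$. As $s^*\not\models\neg\nu_k$, we have $t\models\Diamond\nu_k$.

For the rest, note that $\nu_k\leq\theta\to(\nu_k\circ\theta)$. Since implications provable in $\Lm$ preserve truth at every state, $Rsxy$ and $x\models\theta$ imply $y\models\nu_{k+1}$. Note also that $R$ is symmetric in its first two arguments. Indeed, if $Rxyz$, choose $l\in Q_L(W)$ with $Rlxx$; then $Rlxyz$, so $Rlyxz$ by (C), and so $Ryxz$.

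(ii) By (Rd) and (DN) we have $Rs^*ss^*$, and so $Rss^*s^*$.

(iii) From $Rstu$ we get $u\models\nu_{k+1}$. By (Cp) we have $Rsu^*t^*$, so $t^*\models\nu_{k+1}$. Applying (ii) to $t^*$ gives $t\models\nu_{k+2}$.
\end{proof}

Let $\boxdot\f:=r\to\Box\f$.

\begin{lemma}\label{lem:far}
For every choice of $\theta$ and every $k$,
\[
{\boxdot}^{k+1}r\to{\boxdot}^{k+1}(\neg r\lor(r\land\nu_k))\ \notin\ \CLm.
\]
\end{lemma}
\begin{proof}
The three-element Sugihara matrix is the chain $-1<0<1$ with $0$ and $1$ designated and $\neg a=-a$. The value $a\to b$ is $\max(-a,b)$ if $a\leq b$, and $\min(-a,b)$ otherwise. This matrix validates $\mathsf{RM}$ \cite{AB75}, hence the first eleven postulates of Figure \ref{fig}, and $\{-1,1\}$ is a copy of $\two$ in it. Let $A$ consist of the sequences $x=(x_0,x_1,\dots)$ of its elements with $x_0\neq0$, under the coordinatewise operations. Let $D$ consist of the sequences in which $-1$ does not occur. The set $\{x\mid x_0=1\}$ is a classical filter.

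Call $x\in A$ \emph{smooth} if no entry $1$ is adjacent to an entry $-1$. Let $\Box x$ be the greatest smooth element below $x$. It is obtained by lowering each $1$ that is adjacent to a $-1$, to $-1$ in position $0$ and to $0$ elsewhere. The smooth elements are closed under $\land$ and $\neg$ and include $D$. So $\Box$ preserves meets, and (Nec), ($\Box$T), ($\Box$D), ($\Box$4) and ($\Box$5) hold. As $\sL$ lacks ($\Box$K), $(A,D)$ is an $\Lm$-matrix.

Evaluate $r$ as $(1,1,1,\dots)$, $q$ as $(1,0,0,\dots)$, and the other variables arbitrarily. Then $\nu_0$ has the value $(1,-1,-1,\dots)$. If $x_i=-1$, then $(x\circ y)_i=-1$ for every $y$. If $x_{i-1}=x_i=x_{i+1}=-1$, then $(\Diamond x)_i=-1$. By induction, $\nu_k$ is $-1$ in all positions $i>k$, whatever $\theta$ is. So $\neg r\lor(r\land\nu_k)$ is $-1$ in position $k+1$.

If $x_{i+1}=-1$, then $(\Box x)_i\neq1$, and so $(\boxdot x)_i=-1$. Hence the consequent of the displayed formula is $-1$ in position $0$. Its antecedent is $1$ everywhere. Now apply Lemma \ref{lem:fragment}(ii).
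\end{proof}

\begin{theorem}\label{thm:nonfinite}
Let $\sL$ be a standard system that includes $\sR$, has ($\Box$T) and ($\Box$5), and lacks ($\Box$K). Then $\CLm$ is not the set of theorems of any finite Hilbert system in $\mathcal{L}^-$.
\end{theorem}
\begin{proof}
Suppose that $\mathsf{H}$ is such a system, and treat its axioms as rules without premises. Let $h(\gamma)$ be the height of the formation tree of $\gamma$, with $h(p)=0$ for variables. Let $n$ bound the heights of all formulas in the rules of $\mathsf{H}$. The implication
\[
\xi:={\boxdot}^{2n+1}r\to{\boxdot}^{2n+1}(\neg r\lor r)
\]
is provable in $\Lm$ by (Mon) and (Aff), so it lies in $\CLm$. Fix a proof $\Pi$ of $\xi$ in $\mathsf{H}$ that does not use (US).

For any formula $\nu$, define the \emph{$\nu$-variants} of a formula recursively. A variable is its own only variant. The variants of $\f\lor\ff$ are the formulas $\f'\lor\ff'$ and $\f'\lor(\ff'\land\nu)$, where $\f'$ and $\ff'$ are variants of $\f$ and $\ff$. For any other operator, apply it to variants of the arguments. Let $\chi^\nu$ be the variant of $\chi$ in which the second option is always taken.

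The variants of $\chi$ have bounds $\chi^-$ and $\chi^+$ that do not depend on $\nu$. Put
\begin{gather*}
p^\pm=p,\qquad(\f\land\ff)^\pm=\f^\pm\land\ff^\pm,\qquad(\f\lor\ff)^+=\f^+\lor\ff^+,\qquad(\f\lor\ff)^-=\f^-,\\
(\neg\f)^\pm=\neg(\f^\mp),\qquad(\f\to\ff)^\pm=\f^\mp\to\ff^\pm,\qquad(\Box\f)^\pm=\Box(\f^\pm).
\end{gather*}
By induction, $\chi^-\leq\chi'\leq\chi^+$ for every $\nu$ and every $\nu$-variant $\chi'$ of $\chi$. Let $\theta$ be the disjunction of the formulas $\chi^+\lor\neg(\chi^-)$, where $\chi$ ranges over the subformulas of the lines of $\Pi$. For any variant $\chi'$ of such a $\chi$, and any state $s$ of a model on a $\sCL$-frame, we have
\begin{equation}\label{eq:theta}
s\models\chi'\ \To\ s\models\theta,\qquad\qquad s\not\models\chi'\ \To\ s^*\models\theta.
\end{equation}
The second implication uses $s^{**}=s$. Define the formulas $\nu_k$ from this $\theta$, and fix $\nu:=\nu_{2n}$. For a substitution $\sigma$, let $\sigma^\nu$ be the substitution $p\mapsto(\sigma p)^\nu$.

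\begin{claim}\label{claim:local}
Let $\sigma\gamma$ be a subformula of a line of $\Pi$ and let $k+2h(\gamma)\leq2n$. In every model on a $\sCL$-frame, $(\sigma\gamma)^\nu$ and $\sigma^\nu\gamma$ agree at all states $s$ that satisfy $\nu_k$.
\end{claim}

\noindent Call these two formulas the \emph{versions} of $\gamma$. Both are $\nu$-variants of $\sigma\gamma$. We argue by induction on $\gamma$. The versions of a variable coincide, and the case of $\land$ is immediate. So is the case of $\lor$, since $s\models\nu_k$ implies $s\models\nu$. The case of $\Box$ follows from Lemma \ref{lem:spread}(i).

Let $\gamma=\neg\gamma_1$. If $s^*\not\models\theta$, then both versions of $\gamma_1$ fail at $s^*$ by \eqref{eq:theta}. Otherwise $s^*\models\nu_{k+1}$ by Lemma \ref{lem:spread}(ii), and the induction hypothesis applies at $s^*$.

Let $\gamma=\gamma_1\to\gamma_2$, and suppose that one version of $\gamma$ fails at $s$. Then there are $t,u$ with $Rstu$ such that a version of $\gamma_1$ holds at $t$ and a version of $\gamma_2$ fails at $u$. By \eqref{eq:theta}, $t\models\theta$ and $u^*\models\theta$. So $t$ and $u$ satisfy $\nu_{k+2}$ by Lemma \ref{lem:spread}(iii). By the induction hypothesis, the same $t,u$ refute the other version of $\gamma$ at $s$. This proves the claim.

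\medskip
We now show by induction along $\Pi$ that $\chi^\nu\in\CLm$ for every line $\chi$. Let $\chi=\sigma\gamma$ be obtained from $\sigma\gamma_1,\dots,\sigma\gamma_m$ by a rule $\gamma_1,\dots,\gamma_m/\gamma$ of $\mathsf{H}$, where $m\geq0$. All $(\sigma\gamma_i)^\nu$ lie in $\CLm$. Possible worlds satisfy $\nu_0$, so Claim \ref{claim:local} with $k=0$ shows that all $\sigma^\nu\gamma_i$ lie in $\CLm$. Since $\CLm$ is closed under the rules of $\mathsf{H}$, it contains $\sigma^\nu\gamma$. By the claim again, it contains $(\sigma\gamma)^\nu$.

In particular $\xi^\nu\in\CLm$. But $\xi^\nu$ is the formula of Lemma \ref{lem:far} for $k=2n$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $\sL$ be a standard system with ($\Box$T) that lacks (C) or includes $\sR$. Then $\CLm$ is axiomatized by a finite Hilbert system in $\mathcal{L}^-$ iff $\sL$ lacks (C), lacks ($\Box$5), or has ($\Box$K).
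\end{corollary}
\begin{proof}
Theorem \ref{thm:finite}(a), (c), (d) and Theorem \ref{thm:nonfinite}.
\end{proof}

\section{Conclusion}

The modular completeness theorem of \cite{SV22} holds, in strong form, for all canonical relevant systems, and it can fail for systems that are only frame complete. The auxiliary modality can be removed for all standard systems without permutation and for several families with it. For the systems of Theorem \ref{thm:nonfinite} it cannot: the finite system $\sCL$ is a conservative extension of a logic that has no finite Hilbert system in its own language.

We have not classified all standard systems. The cases left open all have (C). They are the extensions of $\sR$ with ($\Box$5) and without ($\Box$T) that do not fall under Theorem \ref{thm:finite}(d), and the systems not including $\sR$ that do not fall under Theorem \ref{thm:finite}(b). It is also natural to ask which of our results have counterparts for the neighbourhood semantics of \cite{SV24} and the first-order semantics of \cite{Fer23}.

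\appendix
\section{Technical appendix}

We verify the two constructions used in Section \ref{sec:without}. Recall that an axiom $\f\to\ff$ holds in a matrix iff the inequality $\f\leq\ff$ holds in its algebra.

\begin{proof}[Proof of Proposition \ref{prop:first}]
If $\sL$ has (ER), then $A$ is also the Lindenbaum algebra of $\Lm$, and we let $D$ be its designated filter. Otherwise we let $D=A$. In both cases $A$ satisfies the inequalities given by the implicational axioms of $\Lm$, and by \eqref{eq:pmp} if $\sL$ has (W). In both cases $a\leq b$ implies $a\to b\in D$, and $(A,D)$ validates those of (X), (ER) and (Nec) that $\sL$ has.

Let $A'=A\times\two\times\two$, with elements written $u=(u_0,u_1,u_2)$, and let $m(u)=u_1\land u_2$. Define $\land,\lor,\neg$ coordinatewise. Let $e(u,v)=1$ if $u\leq v$ in $A'$, and $e(u,v)=0$ otherwise. Put
\begin{gather*}
u\to v=(u_0\to v_0,\ e(u,v),\ u_2\to v_2),\qquad\Box u=(\Box u_0,\ m(u),\ m(u)),\\
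D'=D\times\{1\}\times\{1\},\qquad w=\{u\mid u_2=1\}.
\end{gather*}
The identities of Definition \ref{def:matrix} hold, because $m$ preserves meets, $e(u,v\land z)=e(u,v)\land e(u,z)$ and $e(u\lor v,z)=e(u,z)\land e(v,z)$. Each of $u\to v\in D'$ and $\Box(u\to v)\in w$ is equivalent to $u\leq v$. So $(A',D')$ is a matrix. Moreover $w$ is a classical filter and $u\mapsto u_0$ is a homomorphism onto $A$. It remains to check the postulates of $\sL$. In coordinate $0$ they hold by the first paragraph.

\emph{Propositional postulates.} In coordinate $2$ they hold because they are classically valid. In coordinate $1$, (DN) and (X) are Boolean laws, and the others amount to the following statements about the order of $A'$.
\begin{center}
\begin{tabular}{ll}
(Cp) & If $u\leq v$, then $\neg v\leq\neg u$.\\
(WB) & If $u\leq v$ and $v\leq z$, then $u\leq z$.\\
(Rd) & If $u\leq v$, then $\neg u_1\lor v_1=1$.\\
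(B) & If $u\leq v$, then $z\to u\leq z\to v$.\\
(CB) & If $u\leq v$, then $v\to z\leq u\to z$.\\
(M) & If $u_1=1$, then $u\leq u$.\\
(ER) & If $u\in D'$ and $u\leq v$, then $v_1=1$.\\
(W) & If $u\leq u\to v$, then $u\leq v$.
\end{tabular}
\end{center}
All but the last are immediate from the definitions and the identities already checked. The last follows from $u\land(u\to v)\leq v$. This inequality holds in coordinate $0$ by \eqref{eq:pmp}, in coordinate $1$ by the definition of $e$, and in coordinate $2$ classically.

\emph{Modal postulates.} We check coordinates $1$ and $2$. For (Nec), $u\in D'$ implies $m(u)=1$. For ($\Box$T), $m(u)\leq u_1$ and $m(u)\leq u_2$. For ($\Box$D), $m(u)=1$ implies $m(\neg u)=0$. For ($\Box$4) and ($\Box$5), the two coordinates are equal in $\Box u$ and in $\neg\Box u$, so a further $\Box$ leaves them unchanged. For ($\Box$K), if $m(u\to v)=1$, then $u\leq v$, so $\Box u\leq\Box v$ and $\Box u\to\Box v\in D'$.
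\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:second}]
The propositional part is a product of two matrices that validate the propositional postulates of $\sL$, and $A\times\{1\}$ is clearly a classical filter. The first projection is a homomorphism, so only the second coordinate needs attention. Call $u$ \emph{believed} if $u\in G\times\{1\}$. The second coordinate of $\Box u$ is $1$ iff $u$ is believed.

The believed elements form a filter, so $\Box$ preserves meets. If $u$ is believed, then its second coordinate is $1$ and $\neg u$ is not believed. This gives ($\Box$T) and ($\Box$D) when $\sL$ has them. If $\sL$ has ($\Box$K), the believed elements are closed under modus ponens. If it has ($\Box$4), they are closed under $\Box$. If it has (Nec), they include $D\times\{1\}$. These are the requirements that the three postulates place on the second coordinate.
\end{proof}

\begin{thebibliography}{99}
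\bibitem{AB75} A.~R. Anderson and N.~D. Belnap. \emph{Entailment: The Logic of Relevance and Necessity}, vol.~1. Princeton University Press, 1975.
\bibitem{CZ97} A.~Chagrov and M.~Zakharyaschev. \emph{Modal Logic}. Oxford University Press, 1997.
\bibitem{Fer23} N.~Ferenz. First-order relevant reasoners in classical worlds. \emph{The Review of Symbolic Logic}, published online March 2023.
\bibitem{Fuh90} A.~Fuhrmann. Models for relevant modal logics. \emph{Studia Logica} 49:501--514, 1990.
\bibitem{Lev84} H.~J. Levesque. A logic of implicit and explicit belief. In \emph{Proceedings of AAAI 1984}, pp.~198--202.
\bibitem{Mey76} R.~K. Meyer. Metacompleteness. \emph{Notre Dame Journal of Formal Logic} 17:501--516, 1976.
\bibitem{Res00} G.~Restall. \emph{An Introduction to Substructural Logics}. Routledge, 2000.
\bibitem{RPMB82} R.~Routley, V.~Plumwood, R.~K. Meyer and R.~T. Brady. \emph{Relevant Logics and Their Rivals}, vol.~1. Ridgeview, 1982.
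\bibitem{Sed15} I.~Sedlár. Substructural epistemic logics. \emph{Journal of Applied Non-Classical Logics} 25(3):256--285, 2015.
\bibitem{Sed16} I.~Sedlár. Epistemic extensions of modal distributive substructural logics. \emph{Journal of Logic and Computation} 26(6):1787--1813, 2016.
\bibitem{SV22} I.~Sedlár and P.~Vigiani. Relevant reasoners in a classical world. In \emph{Advances in Modal Logic}, vol.~14, pp.~697--717. College Publications, 2022. Numbering follows arXiv:2206.03109.
\bibitem{SV23} I.~Sedlár and P.~Vigiani. Relevant reasoning and implicit beliefs. In \emph{Proceedings of WoLLIC 2023}. Springer, 2023.
\bibitem{SV24} I.~Sedlár and P.~Vigiani. Epistemic logics for relevant reasoners. \emph{Journal of Philosophical Logic} 53(5):1383--1411, 2024.
\bibitem{Sek03} T.~Seki. General frames for relevant modal logics. \emph{Notre Dame Journal of Formal Logic} 44:93--109, 2003.
\bibitem{Vig25} P.~Vigiani. Relevant epistemic logic with state-sensitive topics. \emph{Synthese} 205, article 35, 2025.
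\end{thebibliography}

\end{document}
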